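# Quantum Semidefinite Programming in High Dimension with $\sqrt{mn}/\delta$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm for semidefinite programs (SDPs) with running time $\tilde O((\sqrt{mn}+m^8)\gamma)$. Here $n$ is the dimension of the block-encoded real input matrices, $m$ is the number of constraints, and $\gamma=Rr/\delta$, where $\delta$ is the accuracy and $R,r$ bound the primal and dual solutions. Another form of the algorithm makes $\tilde O(\sqrt{kn}\,\gamma+km\gamma^2)$ queries, with $k=\min\{m,\gamma^2\}$. The best earlier general bound is $\tilde O(\sqrt n\,\gamma^5+\sqrt m\,\gamma^4)$. We also prove that $\Omega(\sqrt{kn}\,\gamma)$ queries are needed to output a dual solution. Hence, once $n\ge\min\{km^2\gamma^2,m^{16}\}$, the query complexity is determined in $n$, $m$ and $\gamma$ simultaneously, up to logarithmic factors.

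The algorithm uses no Gibbs states. It extracts a cutting plane from a single copy of a state, and it keeps violated eigenspaces in a fermionic memory that can be read without being disturbed.

## 1 Introduction

A quantum computer can solve some optimization problems after reading only a small part of the input. Semidefinite programming is a prominent example: Brandão and Svore [BS17] showed that the cost can scale as $\sqrt{mn}$. Their running time also contains large powers of the inverse accuracy and of the size of the solution, and they asked how far these can be reduced.

In this paper we answer that question for programs whose dimension is large compared with their number of constraints. The $\sqrt{mn}$ scaling can then be combined with a *linear* dependence on $Rr/\delta$, the same dependence as for estimating one eigenvalue. We also give a matching lower bound.

### 1.1 Semidefinite Programs

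We consider the primal and dual programs

$$\max\{\operatorname{tr}(CX):\ \operatorname{tr}(A_jX)\le b_j\ \ \forall j\in[m],\ X\succeq0\},\qquad
\min\Big\{b\cdot y:\ \sum_jy_jA_j\succeq C,\ y\ge0\Big\}.$$

As in [BS17], we take $\|C\|,\|A_j\|\le1$, $A_1=I$, $b_1=R\ge1$ and $|b_j|\le R$. We assume that both programs have the same value $\mathrm{OPT}$, and that some optimal $y$ has $\|y\|_1\le r$, where $r\ge1$. For an accuracy $\delta\le1$ we write

$$\gamma=Rr/\delta,\qquad k=\min\{m,\gamma^2\}.$$

The notation $\tilde O$ hides factors polylogarithmic in $n,m,\gamma$.

For $s$-sparse matrices and $b_j\ge1$, the algorithm of [BS17] takes time $\tilde O(\sqrt{mn}\,s^2R^{32}/\delta^{18})$. Van Apeldoorn, Gilyén, Gribling and de Wolf obtained $\tilde O(\sqrt{mn}\,s^2\gamma^8)$ [AGGW17], and Brandão et al. separated the dependence on $m$ from that on $n$ [BKL+19]. The best published general bound we know (see also the comparison in [BDGV26]) is due to van Apeldoorn and Gilyén [AG19]. It is $\tilde O(\sqrt n\,\gamma^5+\sqrt m\,\gamma^4)$ queries to a block encoding. They also prove a lower bound of $\tilde\Omega(\sqrt m/\delta)$.

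Smaller powers of $\gamma$ are known in special cases, or at a higher cost in the other parameters. Zero-sum games can be solved with $\tilde O(\sqrt{m+n}\,\gamma^{2.5})$ queries [BGJST23], or with $\tilde O((m+n)\gamma^{4/3})$ queries [SJLM26]. SDPs can be solved in time $\tilde O((mns+n^\omega)\gamma^2)$, with $\omega$ the exponent of matrix multiplication [AHF+25]. Combining eigenvalue estimation with optimization from noisy function values [BLNR15] gives $\tilde O(\sqrt n\,\mathrm{poly}(m)\,\gamma)$, where a large power of $m$ multiplies $\sqrt n$.

### 1.2 Problem Statement

*Input Model:* A unitary is a block encoding of $X$ if it acts as $X$ when its ancillas start in, and are projected onto, $|0\rangle$. We use the operator model of [AG19]. A query is a controlled use of a block encoding of $C\oplus A_1\oplus\dots\oplus A_m$, possibly divided by a constant, or of its inverse. The matrices are real symmetric, and $b$ is given explicitly. Corollary 4 covers complex Hermitian matrices given by the usual sparse-access oracles for positions and values.

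Running time counts queries, two-qubit gates, arithmetic operations, and random-access gates, which swap a qubit with a memory cell addressed in superposition. Input-independent precomputation of rotation angles is not counted. This memory is stronger than the classically written memory of [AG19]. The query bounds do not need it.

*Output:* An explicit dual feasible vector $y$ with $b\cdot y\le\mathrm{OPT}+\delta$. This gives everything that the algorithm of [BS17] returns: an estimate of $\mathrm{OPT}$, the norm $\|y\|_1$, and samples from $y/\|y\|_1$.

## 2 Results

We first outline the approach, and then state the algorithm and the bounds.

### 2.1 Main Ideas

The task reduces to finding $y$ with $H(y)\preceq O(\varepsilon)I$, where $H$ is affine in $y$ and $\varepsilon=\Theta(1/\gamma)$. A classical solver needs $\tilde O(k)$ separating hyperplanes, or *cuts*. Finding a positive eigenvector of $H(y)$ can cost $\sqrt n/\varepsilon$, so we cannot pay this price for every cut.

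The first ingredient is a measurement that produces a cut from *one* copy of a violating state. Such a copy is cheap when the positive eigenvalues are numerous or large. We can therefore afford all the cuts needed to reach points whose violation is $O(\sqrt k\,\varepsilon)$ in Frobenius norm on every dyadic scale.

The second ingredient is an averaging argument. At such a point we choose a random threshold and store the eigenspace above it. We require the violating eigenspaces of later points to be almost orthogonal to everything stored. The average of $\tilde O(\sqrt k)$ points then has violation $O(\varepsilon)$, and each storage step costs $\tilde O(\sqrt n/\varepsilon)$ in expectation. Retaining violated constraints when they are few goes back to Clarkson's algorithm for linear programs [Cla95]. Finding heavy coordinates once and reusing them also appears in [Ham22, BGJST23].

The third ingredient is the memory. A violated linear constraint can be stored as an index, but an eigenspace need not have a short classical description. We store it by filling it with fermions. The filled state is an exact eigenvector of every one-particle observable supported on that space. Traces over the space can thus be read repeatedly, with no further factor of $\sqrt n$.

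### 2.2 The Algorithm

**Reduction to Feasibility:** Let $D=\{y\in\mathbb R^m:y\ge0,\ \|y\|_1\le1\}$. In the *feasibility problem* we are given block-encoded real symmetric contractions $F_0,\dots,F_m$ such that

$$H(y)=F_0+\sum_{j=1}^my_jF_j$$

has norm at most one on $D$. We are promised that, for some unknown $y^*\in D$,

$$H(z)\preceq0\quad\text{for all }z\in Z:=y^*+\varepsilon(D-y^*).$$

The goal is to find $\bar y\in D$ with $H(\bar y)\preceq12\varepsilon I$. Appendix A proves the following.

**Lemma 1.** *Solving the SDP reduces to $\tilde O(1)$ runs of a bounded-error algorithm for the feasibility problem in dimension $n+1$ with $\varepsilon=1/(110\gamma)$, plus time $\tilde O(\sqrt n\,\gamma+m)$.*

**Cuts:** A *cut at $y$* is a vector $w$ with $w\cdot(y-z)>0$ for every $z\in Z$. It is *strong* if $\|w\|_\infty\le2$ and $w\cdot(y-z)\ge\varepsilon/4$ for every $z\in Z$. We use a classical solver (Lemma 6) that proposes points of $D$ and can receive only $\tilde O(k)$ strong cuts.

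**Scales and Filters:** Choose $\Gamma=2^\ell\varepsilon$ with $\sqrt k\,\varepsilon\le\Gamma<2\sqrt k\,\varepsilon$. The *scales* are $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots,\Gamma$. Put

$$M_\Delta=(\Gamma/\Delta)^2,\qquad \kappa=\lceil240(\ell+1)+8\ln(20n)\rceil,\qquad T=\kappa\Gamma/\varepsilon .$$

The filter $q_\Delta$ takes values in $[0,1]$, vanishes on $(-\infty,\Delta]$, and equals one on $[2\Delta,\infty)$. A block encoding of $q_\Delta(H(y))$ costs $\tilde O(1/\Delta)$ queries.

**Sampling:** The procedure $\mathsf{Sample}(q,M)$ applies a block-encoded Hermitian contraction $q$ to half of a maximally entangled state and amplifies the amplitude. It uses $q$ a total of $\tilde O(\sqrt{n/M})$ times. It returns either $\mathsf{None}$ or a state supported on the range of $q$. If $\operatorname{tr}q^2\ge M$, it returns a state with high probability.

> **Algorithm 2 (Quantum algorithm for feasibility).**
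>
> Start the classical solver, with the memory empty. For $t=1,\dots,T$, put $G=\sum_{t'<t}h_{t'}^2$ and do the following.
>
> 1. Let $y$ be the solver's current proposal. Write $Q_\Delta=q_\Delta(H(y))$.
> 2. *Counting test.* For each scale $\Delta$, run $\mathsf{Sample}(Q_\Delta,M_\Delta)$. On $\mathsf{None}$, move to the next scale. Otherwise measure the state by Lemma 7, with operators $(H(y),F_1,\dots,F_m)$ and $\eta=\Delta/8$. If $w_0\ge\Delta/2$, give $(w_1,\dots,w_m)$ to the solver and return to Step 1. If not, repeat this scale.
> 3. *Memory test.* For each scale $\Delta$, estimate $g_\Delta=\operatorname{tr}(Q_\Delta GQ_\Delta)$ to error $\varepsilon/\Delta$ by Lemma 9. If the estimate exceeds $2\varepsilon/\Delta$, estimate all $\operatorname{tr}(\rho F_j)$, $j\in[m]$, to error $\Delta/4$, where $\rho=Q_\Delta GQ_\Delta/g_\Delta$. In that case give this vector to the solver and return to Step 1.
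> 4. Set $y_t=y$. Draw $\Delta_t$, choosing each scale $\Delta$ with probability $\Delta/(2\Gamma)$. Run $\mathsf{Store}(Q_{\Delta_t},M_{\Delta_t})$ of Lemma 8 in a new register, and define $h_t=q_{2\Delta_t}(H(y_t))$. With the remaining probability no scale is drawn, nothing is stored, and $h_t=0$.
>
> Output $\bar y=\frac1T\sum_ty_t$.

Section 5 proves the main result and its corollary.

**Theorem 3.** *With probability at least $2/3$, a quantum algorithm can output a dual feasible $y$ with $b\cdot y\le\mathrm{OPT}+\delta$ within either of the following bounds:*

*(a) $\tilde O(\sqrt{kn}\,\gamma+km\gamma^2)$ queries;*

*(b) $\tilde O((\sqrt{mn}+m^8)\gamma)$ queries and time.*

**Corollary 4.** *For $s$-sparse Hermitian matrices with sparse access, the query bounds of Theorem 3 hold with an extra factor $\sqrt s$, and the time bound holds with an extra factor $s$.*

Bound (a) improves on [AG19] whenever $m\ll\sqrt n\,\gamma$. Its first term dominates when $n\ge km^2\gamma^2$. The first term of (b) dominates when $n\ge m^{15}$, however small $\delta$ is.

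### 2.3 Lower Bounds

The coefficient of $\sqrt n$ in Theorem 3(a) is optimal up to logarithmic factors.

**Theorem 5.** *Let $R=r=1$, $\delta\le1/2$, $m\ge3$ and $n\ge k$. In the operator model, outputting a dual feasible $y$ with $b\cdot y\le\mathrm{OPT}+\delta$, with probability $2/3$, requires $\Omega(\sqrt{kn}/\delta)$ queries.*

*Proof.* Let $d$ be the largest power of two not exceeding $\min\{(m-1)/2,\,1/(4\delta^2)\}$. Then $d=\Theta(k)$ and $n'=\lfloor n/(2d)\rfloor\ge1$. Let $a_1,\dots,a_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix.

All matrices are diagonal, with positions $(l,\chi,i)\in[d]\times\{\pm1\}\times[n']$. An input marks one position $(l,\chi_l,i_l)$ for each $l$. The entry of $C$ is $2\delta$ at marked positions and $-2\delta$ elsewhere. Besides $A_1=I$, there are $2d$ matrices $A_{j,\pm}$ with cost zero and entries $\pm2\delta\sqrt d\,\chi\,a_{lj}$. We pad with zeros, keeping $A_1=I$. With $u_j=y_{j,+}-y_{j,-}$, the dual constraints are

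$$y_1+2\delta\sqrt d\,\chi\,(a_l\cdot u)\ge C_{(l,\chi,i)}.$$

The choice $y_1=0$, $u=d^{-3/2}\sum_l\chi_la_l$ is feasible and has $\|u\|_1\le\sqrt d\,\|u\|_2=1$. So $\mathrm{OPT}=0$, and $r=1$ is valid. Any feasible solution with $y_1\le\delta$ has $\chi_l(a_l\cdot u)>0$, and hence reveals every $\chi_l$.

We use the adversary argument of [Amb02]. Encode each diagonal entry $c$ by the reflection with diagonal $(c,-c)$ and off-diagonal entries $\sqrt{1-c^2}$. Call two inputs neighbors if they differ for exactly one $l$ and have opposite signs $\chi_l$ there. Each input in the set $\mathcal X$ of all inputs has $dn'$ neighbors.

Let $\psi_x$ be the state of the algorithm on input $x$, and sum $|\langle\psi_x|\psi_{x'}\rangle|$ over ordered pairs of neighbors. This sum starts at $|\mathcal X|dn'$ and must fall by a constant fraction. One query changes a term by at most

$$4\delta\sum_p\|\Pi_p\psi_x\|\,\|\Pi_p\psi_{x'}\|,$$

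where $p$ runs over the two positions at which the inputs differ and $\Pi_p$ projects onto querying $p$.

For the position marked in $x$, bound the product by $\frac12\big(\|\Pi_p\psi_x\|^2/\sqrt{n'}+\sqrt{n'}\,\|\Pi_p\psi_{x'}\|^2\big)$. Each pair $(x,p)$ occurs at most $n'$ times, and each pair $(x',p)$ at most once. These products therefore sum to at most $|\mathcal X|\sqrt{n'}$. The other position is symmetric. A query thus changes the sum by at most $8\delta|\mathcal X|\sqrt{n'}$, and $\Omega(d\sqrt{n'}/\delta)=\Omega(\sqrt{kn}/\delta)$ queries are needed. ∎

Theorems 3 and 5 give query complexity $\tilde\Theta(\sqrt{kn}\,\gamma)$ when $n\ge km^2\gamma^2$. They do so also when $n\ge m^{16}$: use (b) if $m\le\gamma^2$, and (a) otherwise.

### 2.4 Discussion and Open Questions

Our bounds concern programs of high dimension. When $m\gg\sqrt n\,\gamma$, the bound of [AG19] can be smaller than ours. Several questions remain.

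- Can the additive terms be made sublinear in $m$? We have not optimized the exponent $8$.
- Theorem 5 concerns block encodings and explicit solutions. Is the problem easier with exact sparse entries, or if only $\mathrm{OPT}$ is wanted?
- Can a primal solution be prepared as a quantum state at the same cost?

## 3 Analysis of the Quantum Algorithm

### 3.1 Standard Subroutines

We use the following facts about block encodings [GSLW19].

- They can be multiplied and linearly combined. A linear combination is normalized by the $\ell_1$-norm of its coefficients, which may be held in a quantum register.
- If $\|X\|\le3/4$, then $\tilde O(a)$ uses of an encoding of $X/a$ give an encoding of $X$.
- A real even or odd polynomial of degree $d$, bounded by one on $[-1,1]$, can be applied to the singular values with $O(d)$ uses. Applied to a shifted matrix, this gives the filters $q_\Delta$.
- The unitary $e^{i\beta X}$ costs $\tilde O(1+\beta)$ uses. If $X\succeq2\Lambda I$, an encoding of $\Lambda X^{-1}$ costs $\tilde O(1/\Lambda)$ uses.

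Given an eigenvector, phase estimation finds its eigenvalue to error $\eta$ with $\tilde O(1/\eta)$ uses and leaves it unchanged. Binary search with shifted filters and $\mathsf{Sample}(\cdot,1)$ finds the largest eigenvalue to error $\eta$ with $\tilde O(\sqrt n/\eta)$ uses.

All these costs are polylogarithmic in the inverse of the approximation error and of the failure probability. We set both to a sufficiently small inverse polynomial $\zeta$ in $n,m,1/\varepsilon$. An encoding with error $\zeta$ is $O(\sqrt\zeta)$-close to an exact one, and we make polynomially many calls. We therefore treat the encodings as exact.

### 3.2 The Classical Solver

Let $\mathbb B$ be the Euclidean unit ball.

**Lemma 6.** *(a) The multiplicative weights method proposes points of $D$ and receives at most $O(\varepsilon^{-2}\log(m+1))$ strong cuts.*

*(b) The center of gravity method maintains a polytope $\mathcal K$, a proposal $c$ and an invertible matrix $E$ with*

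$$Z\subseteq\mathcal K\subseteq D,\qquad c+E\mathbb B\subseteq\mathcal K\subseteq c+O(m)E\mathbb B.$$

*It accepts a cut at any point of $c+E\mathbb B$. With high probability it receives $O(m\log(1/\varepsilon))$ cuts and takes time $\tilde O(m^7)$ in total.*

*Proof.* Both statements are standard. For (a), use the $m+1$ vertices of $D$ as experts and the cuts as linear losses. After $K$ cuts the regret against $y^*$ is $O(\sqrt{K\log(m+1)})$ [AHK12]. It is also at least $K\varepsilon/4$.

For (b), start from $\mathcal K=D$, and on a cut $w$ at $y$ intersect with $\{z:w\cdot(y-z)\ge0\}$. In isotropic position, $\mathcal K$ contains $\mathbb B$ and lies in $(m+1)\mathbb B$. A hyperplane within distance $1/10$ of the centroid then leaves a fraction at least $1/e-1/10$ of the volume on each side [BV04].

Random sampling finds $c$ within isotropic distance $1/20$ of the centroid, and a factor-two approximation $\Sigma$ of the covariance. It uses $\tilde O(m^4)$ membership tests [LV06], each of cost $\tilde O(m^2)$. Take $E=\Sigma^{1/2}/30$. Every cut removes at least a quarter of the volume, while $\operatorname{vol}Z=\varepsilon^m\operatorname{vol}D$. ∎

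Algorithm 2 uses (b) if $m\le\gamma^2$, and (a) otherwise.

### 3.3 A Cut from One Copy

We couple all the observables at once to Gaussian pointers, as in the joint measurement of Arthurs and Kelly [AK65] and in Jordan's gradient algorithm [Jor05]. The Fourier transform of $e^{i\sum_jx_jB_j}$ is supported on the convex hull of the joint numerical range of the $B_j$ [And69, SW18]. Part (i) below is a quantitative version of that Paley–Wiener argument.

**Lemma 7.** *Let $B_0,\dots,B_m$ be block-encoded Hermitian contractions, let $B(v)=\sum_jv_jB_j$, and let $0<\eta\le\Delta\le1$. There is a measurement of one copy of a state that uses the encoding $\tilde O(m/(\Delta\eta))$ times and returns $w\in\mathbb R^{m+1}$ with the following properties.*

*(i) For each fixed $v\in\mathbb R^{m+1}$, with probability $1-O(\zeta)$ we have $v\cdot w\le\lambda_{\max}(B(v))+\eta\|v\|_2$.*

*(ii) If the state is supported on eigenvalues of $B_0$ that are at least $\Delta$, then $w_0\ge\Delta/2$ with probability at least $1/2$.*

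*Proof.* By linearity we may take a pure state $\psi$. Set

$$\sigma=\frac{\Delta}{16(m+1)},\qquad\beta=\frac{\sqrt{\ln(1/\zeta)}}{\sigma\eta}.$$

Prepare the pointer state $\phi(x)\propto e^{-\|x-e_0\|_2^2/(4\sigma^2)}$ on $\mathbb R^{m+1}$. Apply $\Omega=e^{i\beta B(x)}$ controlled on $x$, obtaining $\Psi(x)=\phi(x)e^{i\beta B(x)}\psi$. Measure the momentum $p$ and return $w=p/\beta$. Except with negligible probability $\|x\|_1=\tilde O(1)$, so the cost is $\tilde O(\beta)$.

(i) Let $\lambda=\lambda_{\max}(B(v))$ and $a>0$. For Hermitian $X,Y$ we have $\|e^{iX+Y}\|\le e^{\lambda_{\max}(Y)}$, by the Trotter formula. Hence the entire function $\Psi$ satisfies

$$\|\Psi(x-iav)\|^2\le|\phi(x)|^2\exp\Big(2a\beta\lambda+\frac{a^2\|v\|_2^2}{2\sigma^2}\Big).\tag{1}$$

Shifting the contour and using Plancherel's theorem gives $\mathbb E\,e^{2a\,v\cdot p}=\int\|\Psi(x-iav)\|^2dx$. Markov's inequality with $a=2\sigma^2\beta\eta/\|v\|_2$ then yields

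$$\Pr[v\cdot w>\lambda+\eta\|v\|_2]\le e^{-2\sigma^2\beta^2\eta^2}=\zeta^2.$$

(ii) The outcome $w_0$ is distributed as a measurement, on $\phi\otimes\psi$, of

$$O=\frac{\Omega^\dagger p_0\Omega}{\beta}=\frac{p_0}\beta+\int_0^1e^{-iu\beta B(x)}B_0\,e^{iu\beta B(x)}\,du.$$

We have $\|B_0-B(x)\|\le\|x-e_0\|_1$, and $B(x)$ commutes with the exponentials. So the integral is within $2\|x-e_0\|_1$ of $B_0$. For the isometry $\iota:\psi\mapsto\phi\otimes\psi$ and $\zeta\le e^{-16}$, this gives

$$\|O\iota-\iota B_0\|\le\frac1{2\sigma\beta}+2(m+1)\sigma\le\frac\Delta4 .$$

Let $P$ be the spectral projector of $O$ on $(-\infty,\Delta/2)$, and $P'$ that of $B_0$ on $[\Delta,\infty)$. Integrating the derivative of $e^{uO}P\iota P'e^{-uB_0}$, as in the Davis–Kahan theorem, gives

$$P\iota P'=-\int_0^\infty e^{uO}P\,(O\iota-\iota B_0)\,P'e^{-uB_0}\,du .$$

Its norm is at most $\frac\Delta4\int_0^\infty e^{-u\Delta/2}du=\frac12$. Thus $\Pr[w_0<\Delta/2]\le1/4$.

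To use finite registers, restrict $x$ to a grid with polynomially small mesh and polynomially large side. Shift the momentum by a uniformly random point of one cell of the dual grid, and apply the quantum Fourier transform. By Poisson summation, the amplitudes are samples of $\hat\Psi$ on the shifted dual grid, up to truncation and aliasing errors. These errors are exponentially small, because $\Psi$ has Gaussian tails and, by (1), so does $\hat\Psi$. Averaging over the shift recovers the continuous distribution of $p$. This takes $\tilde O(m)$ qubits. ∎

## 4 Implementing the Memory

A register holds a subset of $[n]$, which we regard as a basis state of $n$ fermionic modes. The creation operator $c_i^\dagger$ inserts $i$, with a sign given by the parity of the number of smaller elements. It gives zero if $i$ is already present. Define

$$J_+=\sum_i|i\rangle\otimes c_i^\dagger,\qquad J_-=\sum_i|i\rangle\otimes c_i .$$

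On $N$-particle states, $J_+/\sqrt{n-N}$ and $J_-/\sqrt N$ are isometries.

These isometries, and the reflections about their ranges, need no queries and take time $\tilde O(1)$. Indeed, store the subset in a binary tree whose nodes count the occupied leaves below them, so that the empty set is the all-zero memory. Prepare a uniform superposition of ranks, and convert the rank reversibly into the corresponding empty or occupied leaf $i$. Then apply the sign, flip the leaf and update the counts.

Given a *real* orthonormal basis $v_1,\dots,v_n$, let $d_a^\dagger=\sum_i(v_a)_ic_i^\dagger$. Write $|S\rangle=\prod_{a\in S}d_a^\dagger|\emptyset\rangle$ for the corresponding Slater determinants. Because the basis is real,

$$J_+=\sum_a|v_a\rangle\otimes d_a^\dagger,\qquad J_-=\sum_a|v_a\rangle\otimes d_a.\tag{2}$$

Slater determinants of explicitly given vectors are used algorithmically in [KP22]. Here the vectors are unknown.

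**Lemma 8 ($\mathsf{Store}(q,M)$).** *Let $q=\sum_aq_a|v_a\rangle\langle v_a|$ be block-encoded and real symmetric, with $0\le q_a\le1$ and $\operatorname{tr}q^2\le M$, where $M\ge1$. Let $N=\lceil45M\ln(M/\zeta)\rceil$, and assume $N\le n/2$. With $\tilde O(\sqrt{nM})$ uses of $q$ one can prepare a mixture of $N$-particle states $|S\rangle$ such that, with probability at least $1-\zeta$, the set $S$ contains every $a$ with $q_a=1$.*

*Proof.* Start from the vacuum and insert $N$ particles, one at a time. Suppose the current state is $|S\rangle$. Apply $J_+/\sqrt{n-|S|}$, and then apply the encoding of $q$ to the new index register. By (2), the result is

$$\frac1{\sqrt{n-|S|}}\sum_{a\notin S}\Big(q_a|0\rangle|v_a\rangle+\sqrt{1-q_a^2}\,|\!\perp_a\rangle\Big)\otimes d_a^\dagger|S\rangle .$$

The vectors $|\!\perp_a\rangle$ that occur are orthonormal, and their ancillas are orthogonal to $|0\rangle$. Call the part with ancillas $|0\rangle$ good. Its squared norm is $\sin^2\varphi=\mu/(n-|S|)$, where $\mu=\sum_{a\notin S}q_a^2\le M$.

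Pulled back through this isometry, the projector onto the good part becomes $\sum_aq_a^2d_ad_a^\dagger/(n-|S|)$. The state $|S\rangle$ is an eigenvector of this operator. Hence reflecting about the good subspace and about the range of the isometry performs the usual Grover rotation, although $S$ is unknown.

Let $u$ be the largest odd integer at most $\sqrt{n/(2M)}$, and perform $(u-1)/2$ rotations. Then $u^2\ge n/(18M)$ and $u\varphi\le\frac\pi2u\sin\varphi\le\frac\pi2$. Now discard the index register and the ancillas. The rotations only rescale the good and bad parts, so the discarded vectors belonging to different $a$ are still orthogonal. What remains is a mixture of the states $|S\cup\{a\}\rangle$.

A given $a\notin S$ with $q_a=1$ is inserted with probability at least

$$\frac{\sin^2(u\varphi)}\mu\ge\frac4{\pi^2}\,\frac{u^2}n\ge\frac1{45M}.$$

There are at most $M$ such indices. After $N$ insertions, one of them is missing with probability at most $Me^{-N/(45M)}\le\zeta$. The cost is $O(Nu)$. ∎

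We next read the memory. Non-destructive estimation is known when one can reflect about the state [Ral21], or when it is a gapped ground state [CK25]. Here it follows from the exclusion principle. Part (b) also uses the gradient method for estimating many expectation values [HWM+22, ACGN23].

**Lemma 9.** *Suppose register $t$ is in a Slater determinant $|S_t\rangle$ of $N_t$ particles, and $h_t$ is a Hermitian contraction supported on the span of its occupied modes. Let $N=\sum_tN_t$ and $G=\sum_th_t^2$. Let $Q$ be a Hermitian contraction and $g=\operatorname{tr}(QGQ)$. Suppose that $Q$ and $\bigoplus_th_t$ can be block-encoded with $\tilde O(1/\varepsilon)$ queries. Then, leaving the memory unchanged, one can do the following with high probability.*

*(a) Estimate $g$ to error $\eta\le1$ with $\tilde O(N/(\eta\varepsilon))$ queries.*

*(b) Given $0<g_0\le g$ and block-encoded Hermitian contractions $B_1,\dots,B_m$, estimate every $\operatorname{tr}(\rho B_j)$ to error $\eta\le1$, where $\rho=QGQ/g$. This takes $\tilde O(\sqrt{mN/g_0}/(\eta\varepsilon))$ queries and $\tilde O(m/\eta)$ uses of the encoding of the $B_j$.*

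*Proof.* If $X$ is supported on the occupied modes of $|S\rangle$, then

$$J_-^\dagger(X\otimes I)J_-|S\rangle=\sum_{a,a'\in S}\langle v_a|X|v_{a'}\rangle\,d_a^\dagger d_{a'}|S\rangle=\operatorname{tr}(X)\,|S\rangle.$$

The terms with $a\ne a'$ vanish because mode $a$ is already occupied.

Let $|\mathbf S\rangle=\bigotimes_t|S_t\rangle$, let $J_-^{(t)}$ act on register $t$, and put

$$V=N^{-1/2}\sum_t|t\rangle\otimes(Qh_t\otimes I)J_-^{(t)}.$$

To block-encode $V$, prepare $\sum_t\sqrt{N_t/N}\,|t\rangle$, and apply $J_-^{(t)}/\sqrt{N_t}$, $h_t$ and $Q$ in turn. This costs $\tilde O(1/\varepsilon)$ queries. For any $X$ acting on the index register, the identity above, applied to each $h_tQXQh_t$, gives

$$V^\dagger XV|\mathbf S\rangle=\frac{\operatorname{tr}(QGQX)}N\,|\mathbf S\rangle .\tag{3}$$

Part (a) follows by phase estimation with $X=I$.

For (b), equation (3) shows that $|\mathbf S\rangle$ is a right singular vector of $V$, with singular value $\sqrt{g/N}$. Apply to $V$ an odd polynomial $x\,f(x^2)$ that approximates $1$ on $[\sqrt{g_0/N},1]$. Degree $\tilde O(\sqrt{N/g_0})$ suffices. By (3), the resulting $W=Vf(V^\dagger V)$ satisfies, up to negligible error,

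$$W^\dagger XW|\mathbf S\rangle=\operatorname{tr}(\rho X)\,|\mathbf S\rangle .$$

Prepare a Gaussian pointer whose position $\xi\in\mathbb R^m$ has independent standard normal coordinates, and let $X_\xi=\sum_j\xi_jB_j$. The Gaussian matrix inequality states that $\Pr[\|X_\xi\|\ge u]\le2ne^{-u^2/(2m)}$ [Tro12]. So, outside a set of negligible probability, $\|\xi\|_1=\tilde O(m)$ and $\|X_\xi\|\le\nu/2$ for some $\nu=\tilde\Theta(\sqrt m)$. By amplification, $\tilde O(\sqrt m)$ uses of the $B_j$ give an encoding of $X_\xi/\nu$.

Apply $\exp(i\beta W^\dagger X_\xi W)$, using this encoding and $W$ a total of $\tilde O(\beta\nu)$ times. The memory is unchanged, and the pointer acquires the phase $\exp(i\beta\sum_j\xi_j\operatorname{tr}(\rho B_j))$. Its $j$-th momentum is Gaussian with mean $\beta\operatorname{tr}(\rho B_j)$ and variance $1/4$. Hence $\beta=\tilde O(1/\eta)$ suffices. The pointer is discretized as in Lemma 7. ∎

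## 5 The Quantum Algorithm: Correctness and Complexity

We now combine the subroutines.

**Theorem 3(a) (restatement).** *The SDP can be solved with $\tilde O(\sqrt{kn}\,\gamma+km\gamma^2)$ queries.*

*Proof.* By Lemma 1 it suffices to analyze Algorithm 2. If necessary, pad the matrices with zeros to dimension $\tilde O(k)$, so that $N\le n/2$ in Lemma 8. This does not affect the bound. Choose $\zeta$ so that the probability of any subroutine error is at most $1/20$. In the analysis we stop the process at the first such error.

*Correctness of Algorithm:* A point that passes Step 2 has $\operatorname{tr}Q_\Delta^2<M_\Delta$ at every scale. So Lemma 8 applies in Step 4, and register $t$ contains every eigenvector of $H(y_t)$ with eigenvalue at least $2\Delta_t$. The span of these eigenvectors contains the support of $h_t$. The filters $h_t$ can be run in superposition over $t$, sharing their queries. Lemma 9 therefore applies to each component of the mixture held in memory.

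We check that the solver receives strong cuts. In Step 2 the state is supported on eigenvalues of $H(y)$ above $\Delta$. Apply Lemma 7(i) to $v=\pm e_j$, and to $v=(1,z-y)$ for each of the $m+1$ vertices $z$ of $Z$. In the latter case $B(v)=H(z)\preceq0$ and $\|v\|_2\le2$. With $w=(w_1,\dots,w_m)$ we get

$$\|w\|_\infty\le2,\qquad w\cdot(y-z)\ge w_0-\Delta/4\ge\Delta/4,$$

and this extends to all of $Z$ by convexity.

In Step 3 the state $\rho$ is also supported above $\Delta$. Hence $\sum_j(y_j-z_j)\operatorname{tr}(\rho F_j)=\operatorname{tr}\big(\rho(H(y)-H(z))\big)\ge\Delta$. Estimation changes this by at most $\Delta/2$, so this cut is strong too. In total there are $\tilde O(k)$ cuts.

We now bound $H(\bar y)$. Let $P_t$ be the spectral projector of $H(y_t)$ on $[4\Delta_t,\infty)$, with $P_t=0$ if no scale is drawn. Let $\bar P_t$ be its expectation given the history just before $\Delta_t$ is drawn.

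Since $M_\Gamma=1$, every eigenvalue $\lambda$ of $H(y_t)$ is below $2\Gamma$. If $\lambda\ge4\varepsilon$, the largest scale $\Delta$ with $4\Delta\le\lambda$ exceeds $\lambda/8$. The corresponding eigenvalue of $\bar P_t$ is $(2\Delta-\varepsilon)/(2\Gamma)\ge(\lambda-4\varepsilon)/(8\Gamma)$. Hence

$$H(y_t)\preceq4\varepsilon I+8\Gamma\bar P_t.\tag{4}$$

The projectors $P_t$ overlap very little. We have $\sum_{t'<t}P_{t'}\preceq G$ and $P_t\preceq Q_{\Delta_t}^2$, and Step 3 ensures $g_\Delta\le3\varepsilon/\Delta$. Therefore

$$\mathbb E\sum_{t'<t\le T}\operatorname{tr}(P_{t'}P_t)\le T\sum_\Delta\frac{\Delta}{2\Gamma}\cdot\frac{3\varepsilon}\Delta=\frac32(\ell+1)\kappa .$$

With probability at least $19/20$ the sum is at most $30(\ell+1)\kappa\le\kappa^2/8$.

Let the columns of $X$ list orthonormal bases of the ranges of $P_1,\dots,P_T$. Then $XX^\dagger=\sum_tP_t$ and $\|X^\dagger X-I\|_F^2=2\sum_{t'<t}\operatorname{tr}(P_{t'}P_t)$. It follows that

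$$\Big\|\sum_tP_t\Big\|\le1+\kappa/2.\tag{5}$$

To pass from $P_t$ to $\bar P_t$ we use Tropp's method [Tro12]. By Lieb's concavity theorem,

$$\mathbb E\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^{X+\log\mathbb Ee^Y}$$

for fixed Hermitian $X$ and random Hermitian $Y$. Put $c_0=1-1/e$. Since $e^{-P_t}=I-c_0P_t$, its conditional expectation has logarithm $\log(I-c_0\bar P_t)\preceq-c_0\bar P_t$. So $\operatorname{tr}\exp\sum_{t'\le t}(c_0\bar P_{t'}-P_{t'})$ is a supermartingale with initial value $n$. With probability at least $19/20$ it ends below $20n$. Together with (5), this gives

$$c_0\sum_t\bar P_t\preceq\Big(1+\frac\kappa2+\ln(20n)\Big)I\preceq\frac{5\kappa}8I.$$

As $c_0>5/8$, we have $\sum_t\bar P_t\preceq\kappa I$. Averaging (4) yields

$$H(\bar y)\preceq\Big(4\varepsilon+\frac{8\Gamma\kappa}T\Big)I=12\varepsilon I.$$

*Run-time Analysis:* Consider Step 4 first. Up to logarithmic factors, its expected total cost and the expected number $N$ of stored particles are, respectively,

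$$T\sum_\Delta\frac\Delta{2\Gamma}\cdot\frac{\sqrt{nM_\Delta}}\Delta\le\frac{T\sqrt n}\varepsilon=\tilde O\Big(\frac{\sqrt{kn}}\varepsilon\Big),
\qquad
T\sum_\Delta\frac\Delta{2\Gamma}M_\Delta\le\frac{T\Gamma}\varepsilon=\tilde O(k).$$

Each stays within $20$ times its expectation with probability at least $19/20$.

Every visit to Step 1 ends in a cut or in Step 4, so there are $\tilde O(k)+T=\tilde O(k)$ visits. By Lemma 7(ii), each scale in Step 2 is repeated only $\tilde O(1)$ times with high probability. Up to logarithmic factors, one visit costs the following.

| Operation | Queries |
|---|---|
| Sampling in Step 2 | $\sqrt{n/M_\Delta}/\Delta=\sqrt n/\Gamma\le\sqrt{n/k}/\varepsilon$ |
| Measurement in Step 2 | $m/\Delta^2\le m/\varepsilon^2$ |
| Estimating $g_\Delta$ | $N\Delta/\varepsilon^2=\tilde O(k^{3/2}/\varepsilon)$ |
| Cut in Step 3, with $g_0=\varepsilon/\Delta$ | $\sqrt{mN\Delta/\varepsilon}/(\Delta\varepsilon)+m/\Delta=\tilde O(m/\varepsilon^2)$ |

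Since $k\le m$ and $\sqrt k\le1/\varepsilon$, the total is $\tilde O(\sqrt{kn}/\varepsilon+km/\varepsilon^2)$. The failure probability is at most $5/20$. ∎

The factor $\varepsilon^{-2}$ comes only from computing cuts. To remove it, we rescale the problem around each proposal so that a cut needs precision only $1/\mathrm{poly}(m)$.

**Theorem 3(b) (restatement).** *The SDP can be solved in time $\tilde O((\sqrt{mn}+m^8)\gamma)$.*

*Proof.* In all our subroutines, the coefficients of linear combinations are read from trees of partial sums by random access. So the running time is, up to logarithmic factors, the number of queries plus the $\tilde O(m^7)$ time of the center of gravity method.

Put $\Lambda_0=m^{3/2}\varepsilon$. If $\gamma\le m^{3/2}$, part (a) already gives the claim. Otherwise $k=m$ and $\Lambda_0\le1$. We use Lemma 6(b), and change only Step 1 and the computation of cuts.

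*Choosing the point.* Let $d=\lceil\log_2(2/\varepsilon)\rceil+1$ and $f_i=Ee_i/d$. For a point $z$, let $\Lambda(z)$ be the maximum of $\Lambda_0$ and an estimate of $\lambda_{\max}(H(z))$ with error at most $\Lambda_0/2$. Start at $y=c$. While one of the points $y\pm f_i$ has value greater than $2\Lambda(y)$, move there and keep its estimate. A related search for larger values is used in bandit convex optimization [AFHKR11].

All values lie in $[\varepsilon,2]$, so there are fewer than $d$ moves, and every point examined lies in $c+E\mathbb B$. The search costs $\tilde O(m\sqrt n/\Lambda_0)$ per visit, and so $\tilde O(\sqrt{mn}/\varepsilon)$ overall. It ends with $\Lambda=\Lambda(y)$ satisfying

$$H(y)\preceq3\Lambda I,\qquad H(y\pm f_i)\preceq3\Lambda I\quad(i\in[m]).\tag{6}$$

If $\Lambda=\Lambda_0$, proceed to Steps 2–4 at $y$. If $\Lambda>\Lambda_0$, then $\lambda_{\max}(H(y))\ge\Lambda/2$. In that case set $\Delta=\Lambda/4$ and draw states with $\mathsf{Sample}(q_\Delta(H(y)),1)$, at cost $\tilde O(\sqrt n/\Lambda_0)$ each, until the measurement below gives a cut. Then return to Step 1.

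In both cases, cuts are computed from a state supported on eigenvalues of $H(y)$ above some $\Delta\ge\varepsilon/4$, and

$$\theta:=\frac\Delta{25\Lambda}\ge\frac1{100m^{3/2}}.$$

*Rescaling.* By Lemma 6(b), every $z\in Z$ equals $y+\sum_ix_if_i$ with $\|x\|_2\le L$, for a known $L=O(md)$ with $L\ge1$. Set $\tau=\theta/(8\sqrt mL)$, and define

$$Y(z)=\Lambda\,(5\Lambda I-H(z))^{-1},\qquad Y=Y(y),$$

$$B_0=\frac{YH(y)Y}\Lambda=5Y^2-Y,\qquad B_i=\frac{Y(y+\tau f_i)-Y}\tau .$$

By (6), the resolvents at $y$ and $y+\tau f_i$ are positive, have norm at most $1/2$, and cost $\tilde O(1/\Lambda)$ queries. In particular $\|B_0\|\le3/4$. An eigenvalue $\lambda\in[\Delta,3\Lambda]$ of $H(y)$ corresponds to the eigenvalue $\lambda\Lambda/(5\Lambda-\lambda)^2\ge\theta$ of $B_0$.

Let $H_i=H(y+f_i)-H(y)$. By (6), $\pm H_i\preceq3\Lambda I-H(y)\preceq\Lambda Y^{-1}$. Hence $X_i=Y^{1/2}H_iY^{1/2}/\Lambda$ is a contraction, and

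$$B_i=Y^{1/2}X_i(I-\tau X_i)^{-1}Y^{1/2}.$$

It follows that $\|B_i\|\le3/4$ and $\|B_i-YH_iY/\Lambda\|\le\tau$. For $z\in Z$ we therefore have

$$B_0+\sum_ix_iB_i\preceq\frac{YH(z)Y}\Lambda+\tau\|x\|_1I\preceq\frac\theta8I.\tag{7}$$

After amplification, an encoding of $B_0,\dots,B_m$ costs $\tilde O(1/(\tau\Lambda))=\tilde O(m^{3/2}/\varepsilon)$ queries.

*Computing cuts.* For a sampled state, apply Lemma 7 to these operators, with threshold $\theta$ and $\eta=\theta/(16L)$. Accept the outcome if $w_0\ge\theta/2$, and otherwise repeat the sampling as before. By (7), at the vertices of $Z$ we get $w_0+w\cdot x\le\theta/4$. So $w\cdot x<0$ on all of $Z$.

For a state $\rho$ from memory, use Lemma 9(b) to obtain estimates $w_i$ of $\operatorname{tr}(\rho B_i)$ with error $\tau$. Since $\operatorname{tr}(\rho B_0)\ge\theta$, inequality (7) gives $w\cdot x\le\theta/8-\theta+\theta/8<0$. In either case $(E^{-1})^{\mathsf T}w$ is a cut at $y$.

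The first method uses the $B_i$ a total of $\tilde O(mL/\theta^2)=\tilde O(m^5)$ times. The second uses them $\tilde O(m/\tau)=\tilde O(m^4)$ times. As $g_0\ge1/(2\sqrt m)$, it makes $\tilde O(m^{17/4}/\varepsilon)$ further queries. A cut thus costs $\tilde O(m^{13/2}/\varepsilon)$, and all the cuts together cost $\tilde O(m^{15/2}/\varepsilon)$.

The remaining costs are $\tilde O((\sqrt{mn}+m^{5/2})/\varepsilon)$, as in part (a). The proof that $H(\bar y)\preceq12\varepsilon I$ is unchanged, because every $y_t$ passes the same two tests. ∎

*Proof of Corollary 4.* Replace each Hermitian matrix $A$ by

$$\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{pmatrix}.$$

This matrix is real symmetric and $2s$-sparse. The map is real-linear and preserves the set of eigenvalues, so the dual program is unchanged.

An $s$-sparse Hermitian contraction has a block encoding with constant normalization and error $\zeta$ that uses $O(\sqrt s\log(1/\zeta))$ sparse queries [BHK26, Theorem 2]. It also has one that takes time $\tilde O(s)$, obtained by amplifying the usual encoding with normalization $s$ [GSLW19]. Apply these to the direct sum of the input matrices and use Theorem 3. ∎

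## Appendix A: Reduction to Feasibility

*Proof of Lemma 1.* From the primal program, $\mathrm{OPT}\in[-R,R]$. For a guess $\alpha$ in this interval and $x\in D$, let

$$\hat H(x)=\Big(\frac Cr-\sum_jx_jA_j\Big)\oplus\Big(\frac{b\cdot x}R-\frac\alpha{Rr}\Big),\qquad H(x)=\frac{\hat H(x)-2\varepsilon I}4 .$$

The norm conditions of the feasibility problem hold. If $\alpha\ge\mathrm{OPT}$, let $y^*$ be an optimal dual solution of $\ell_1$-norm at most $r$, divided by $r$. Then $\hat H(y^*)\preceq0$. Every $z\in Z$ has $\|z-y^*\|_1\le2\varepsilon$, so $H(z)\preceq0$ and the promise holds.

Run the feasibility algorithm $\tilde O(1)$ times, aborting any run that exceeds its cost bound. For each output $x$, estimate $\lambda_{\max}(H(x))$ to error $\varepsilon/2$, and accept if the estimate is at most $12.5\varepsilon$. With high probability, some output is accepted whenever $\alpha\ge\mathrm{OPT}$, and every accepted $x$ has $\hat H(x)\preceq54\varepsilon I$.

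For an accepted $x$, the vector $y=rx+54\varepsilon r\,e_1$ is dual feasible, because $A_1=I$. Since $b_1=R$, it satisfies $b\cdot y\le\alpha+108\varepsilon Rr$. Binary search finds an accepted guess $\alpha\le\mathrm{OPT}+2\varepsilon Rr$, and then $b\cdot y\le\mathrm{OPT}+110\varepsilon Rr=\mathrm{OPT}+\delta$. ∎

## References

- [ACGN23] J. van Apeldoorn, A. Cornelissen, A. Gilyén, G. Nannicini. Quantum tomography using state-preparation unitaries. SODA 2023.
- [AFHKR11] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NIPS 2011.
- [AG19] J. van Apeldoorn, A. Gilyén. Improvements in quantum SDP-solving with applications. arXiv:1804.05058.
- [AGGW17] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. arXiv:1705.01843.
- [AHF+25] B. Augustino et al. Fast convex optimization with quantum gradient methods. arXiv:2503.17356.
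- [AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing, 2012.
- [AK65] E. Arthurs, J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. Bell Syst. Tech. J., 1965.
- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci., 2002.
- [And69] R. F. V. Anderson. The Weyl functional calculus. J. Funct. Anal., 1969.
- [BDGV26] F. Brandão, A. Dalzell, A. Gilyén, F. Vasconcelos. Solving sparse SDPs in sublinear time. arXiv:2609.40302.
- [BGJST23] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. ICML 2023.
- [BHK26] C. Bravo-Prieto, A. Harrow, R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660.
- [BKL+19] F. Brandão, A. Kalev, T. Li, C. Lin, K. Svore, X. Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. arXiv:1710.02581.
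- [BLNR15] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. COLT 2015.
- [BS17] F. Brandão, K. Svore. Quantum speed-ups for semidefinite programming. arXiv:1609.05537.
- [BV04] D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
- [CK25] C.-F. Chen, R. King. Catalytic tomography of ground states. arXiv:2512.10247.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [Ham22] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. Phys. Rev. A, 2022.
- [HWM+22] W. Huggins et al. Nearly optimal quantum algorithm for estimating multiple expectation values. Phys. Rev. Lett., 2022.
- [Jor05] S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.
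- [KP22] I. Kerenidis, A. Prakash. Quantum machine learning with subspace states. Preprint, 2022.
- [LV06] L. Lovász, S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. J. Comput. Syst. Sci., 2006.
- [Ral21] P. Rall. Faster coherent quantum algorithms for phase, energy, and amplitude estimation. arXiv:2103.09717.
- [SJLM26] A. Sannia, B. Jasser, S. Lloyd, R. Menta. Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580.
- [SW18] R. Schwonnek, R. Werner. Properties of the Wigner distribution for $n$ arbitrary operators. arXiv:1802.08343.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
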